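\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\title{\LARGE\bf Generic controllability and observability of linearized ball collisions\\
with application to local trajectory tracking through a single ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking controllers for trajectories with state jumps are designed on a linearization whose controllability is usually assumed. We prove it in a setting where the jumps are the only coupling: $N$ frictionless balls of arbitrary masses and radii move in dimension $d\ge2$, in a convex polyhedron with elastic walls or on a flat torus, and only one ball is actuated and measured. For restitution coefficients in $(0,1]$, the linearization about almost every unforced trajectory with isolated transversal events is controllable and observable once chains of collisions have linked all balls to the actuated one $2d(N-1)$ times in succession. The proof uses the second time at which an extended ante-event trajectory crosses the guard. This crossing is shown to be Galois conjugate to the physical one, so that its jump gain may be used in rank computations. For elastic collisions on a convex polygonal table or a flat torus, it follows that almost every unforced motion can be tracked locally, for all time and at any exponential rate, by linear feedback of bounded gain on one ball. Measuring the position of that ball suffices.
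\end{abstract}

\section{Introduction}

Neighbouring trajectories of a hybrid system with state-triggered jumps do not jump at the same time, so their difference is a poor measure of error. Saccon, van de Wouw and Nijmeijer \cite{SWN} removed this obstacle by prolonging each smooth segment of the reference beyond its events. The error with respect to these extended trajectories obeys, to first order, a linear system that jumps at the nominal times. They proposed to compute a tracking gain from this system by a Riccati equation with jumps. They expected success to depend on some form of controllability, and left the matter open.

One half of this programme has been completed. Stability of the linear system implies local tracking when the events are isolated and uniformly transversal \cite{Rijnen}, and the jump gain, or saltation matrix, is now a standard tool \cite{Kong}. The other half is to know when the linear system can be stabilized. There is no difficulty if the flow between events is controllable, as for an actuated mass in a billiard \cite{Forni}. The hard case is that of juggling, where some bodies can be influenced only through the jumps.

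For juggling systems there are controllability tests and algorithms, to be evaluated on a given robot and object \cite{Lynch,Brogliato,Menini}. Controllability of many particles by few inputs is known for chains of scatterers \cite{EJ}, for smooth interactions on a line \cite{Sarychev} and for singular interactions \cite{MNR}. These many-particle results steer between states along a path that the controller chooses. In tracking the path is prescribed, and nonlinear controllability does not imply that the linearization along that path is controllable. Nor does it give observability. We know of no earlier result of either kind for prescribed motions of arbitrarily many colliding bodies.

We consider $N$ frictionless balls in dimension $d\ge2$, in a convex polyhedron with elastic walls or on a flat torus. Only ball~1 is actuated and measured. The masses, the radii and the container need not be generic. Call a block of events a \emph{round} if, within it, every ball is linked to ball~1 by a chronological chain of collisions. We prove two results.
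\begin{itemize}
\item For restitution coefficients in $(0,1]$, the linearization about almost every unforced trajectory with isolated transversal events and $2d(N-1)$ disjoint rounds is controllable and observable. Among forced trajectories of this kind, the same holds on an open dense set (Theorem~\ref{th:rank}).
\item For elastic collisions in a bounded container, and outside a null set, an unforced motion can be tracked locally at every exponential rate if and only if its collision graph is connected. On tori and convex polygons the graph is almost always connected. No dwell time or uniform transversality is assumed, and position measurements of ball~1 suffice (Theorem~\ref{th:track}).
\end{itemize}

The proof takes the extended trajectories of \cite{SWN} further than a sensitivity analysis requires. When the ante-event motion of two colliding balls is prolonged, the balls pass through each other and touch a second time. This second crossing has its own jump gain. We show that no algebraic relation with the past distinguishes it from the physical one. A subspace determined by the past that is compatible with one gain is therefore compatible with both, and the two gains together couple the two balls completely.

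The complexified collision equations, the field extensions they generate, and the counting of blocks of collisions come from the work of Sim\'anyi and Sz\'asz on hyperbolicity \cite{SS}. The description of collisions by cylinders is standard in that literature \cite{Simanyi}. To our knowledge, the fact that every collision gives an extension of degree exactly two is new, as is its use for control.

Section~\ref{sec:sens} derives the linearization and proves the rank theorem from the conjugacy of the two crossings, which is established in Section~\ref{sec:conj}. Section~\ref{sec:track} treats tracking, and Section~\ref{sec:concl} concludes.

\section{Sensitivity analysis for colliding balls}
\label{sec:sens}

Consider $N\ge2$ balls with centres $q_i\in\R^d$, $d\ge2$, masses $m_i>0$ and radii $\rho_i>0$. The container is a convex polyhedron, possibly unbounded or all of $\R^d$, or a flat torus. Trajectories on a torus are lifted to $\R^d$. Between events,
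\begin{equation}
m_1\ddot q_1=u\in\R^d,\qquad \ddot q_i=0\quad(i\ne1).
\end{equation}
An event is either a \emph{bounce}, that is, a specular reflection of a ball at a wall, or a \emph{collision} of two balls $i,j$. A collision preserves momentum and tangential velocities. It multiplies the normal relative velocity by $-e_{ij}$, where $e_{ij}\in(0,1]$. We write $x=(q,\dot q)$ for the state, $\alpha$ for the reference trajectory and $\mu$ for its input, which is continuous. The reference is \emph{unforced} if $\mu=0$.

\begin{assumption}
\label{as:reg}
The reference is \emph{regular} on $[0,T]$. That is, contacts occur only at times $0<\tau_1<\dots<\tau_M<T$, one contact at a time, each with nonzero normal velocity.
\end{assumption}

We use extended trajectories as coordinates. To the state $(q,\dot q)$ at time $s$ we attach the \emph{line} $\ell(t)=q+(t-s)\dot q$, an affine function of $t$. Lines form a vector space $E_1\oplus\dots\oplus E_N$, where $E_i$ is the $2d$-dimensional space of lines of ball $i$. Between events $d\ell/ds=B(s)u$, where $B(s)u\in E_1$ is the line $t\mapsto(t-s)u/m_1$. The integrals of $Bu$ over any interval fill $E_1$.

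A bounce replaces the line of one ball by its mirror image. At a collision of $i$ and $j$, put $R=\rho_i+\rho_j$, $e=e_{ij}$ and $r(t)=\ell_i(t)-\ell_j(t)=a+tw$, subtracting a lattice vector on the torus. The event time $\tau$ is a root of the \emph{contact equation}
\begin{equation}
|r(\tau)|^2=R^2. \label{eq:contact}
\end{equation}
With $n=r(\tau)/R$, the outgoing relative line is
\begin{equation}
r^+(t)=r(t)-(1+e)(n\cdot w)(t-\tau)\,n. \label{eq:jump}
\end{equation}
The line of the pair's centre of mass and the lines of the other balls do not change. The reduced discriminant of \eqref{eq:contact} is
\begin{equation}
D(r)=(a\cdot w)^2-|w|^2(|a|^2-R^2)=R^2(n\cdot w)^2. \label{eq:disc}
\end{equation}

Let $F_k$ be the map of lines at event $k$ and $J_k$ its Jacobian. Let $d\tau_k$ be the differential of the event time as a function of the incoming line, and put $f_k=B(\tau_k)\mu(\tau_k)$. Differentiating $\ell^+=F_k(\ell^-)$ at the perturbed event time gives the linearization of \cite{SWN} in these coordinates:
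\begin{equation}
\begin{aligned}
\dot z&=Bv &&\text{between events},\\
z^+&=J_kz^-+(J_kf_k-f_k)\,d\tau_k(z^-) &&\text{at }\tau_k.
\end{aligned}\label{eq:lin}
\end{equation}
Its input $v$ is the variation of $u$, and its output is the variation of $q_1$.

A block of consecutive events is a \emph{round} if, for every $i\ne1$, it contains collisions $\{i,i_1\},\{i_1,i_2\},\dots,\{i_p,1\}$ in this chronological order. They need not be adjacent, and the chain may be the single collision $\{i,1\}$.

\begin{theorem}
\label{th:rank}
Consider the references that satisfy Assumption~\ref{as:reg} and contain $2d(N-1)$ disjoint rounds.
\begin{itemize}
\item[(a)] For the unforced ones, outside a Lebesgue null set of initial states, system \eqref{eq:lin} is controllable and observable on $[0,T]$.
\item[(b)] Among all of them, parametrized by $(\alpha(0),\mu)$ with the supremum norm on $\mu$, the same holds on an open dense subset.
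\end{itemize}
\end{theorem}

Equation \eqref{eq:contact} has a second root, the time at which the extended ante-event trajectory leaves the sphere $|r|=R$. Using it in \eqref{eq:jump} defines a second map $F_k'$, with Jacobian $J_k'$. To compare the two, write a real line that crosses the sphere and misses its centre as
\[
r(t)=R(\sin\phi\;h+\theta g),\qquad\theta=\omega(t-t_0),
\]
with $g,h$ orthonormal, $\omega>0$ and $0<\phi<\pi/2$. The roots are $\theta=\mp\cos\phi$. With $\kappa=1+e$, the two outgoing lines and their velocities are
\begin{align}
r^+_\pm&=r\pm\kappa R\cos\phi\,(\theta\pm\cos\phi)(\sin\phi\;h\mp\cos\phi\;g),\label{eq:two}\\
w^+_\pm&=R\omega\big[(1-\kappa\cos^2\phi)\,g\pm\kappa\cos\phi\sin\phi\;h\big].\label{eq:twovel}
\end{align}
The upper sign is the physical one. The substitution $(\theta,g)\mapsto(-\theta,-g)$ exchanges the two lines, so they have the same distance from the origin. By \eqref{eq:twovel}, any two nonparallel real vectors of equal length occur as $(w_+^+,w_-^+)$. These facts hold for every $e>0$.

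\begin{lemma}
\label{lem:pair}
Consider the map that sends the incoming lines of a colliding pair to the two outgoing lines, one for each root, of one chosen ball of the pair. Its differential is invertible whenever $0<\phi<\pi/2$.
\end{lemma}
\begin{proof}
The two outgoing lines are $\ell_c+\gamma r^+_\pm$, where $\ell_c$ is the line of the centre of mass and $\gamma\ne0$ is a constant. By \eqref{eq:two},
\[
r^+_+-r^+_-=2\kappa R\cos\phi\,\big(\theta\sin\phi\;h-\cos^2\phi\;g\big).
\]
This line is closest to the origin at time $t_0$. The closest point gives $\phi$ and $g$, and the velocity then gives $\omega$ and $h$. Thus $r$, and then $\ell_c$, are recovered smoothly.
\end{proof}

Fix a regular reference and put $\beta_k=\int_{\tau_{k-1}}^{\tau_k}B\mu\,ds$, with $\tau_0=0$. Keep the $\beta_k$ and the sequence of contacts fixed, let the initial line $\ell^0$ vary, and set
\begin{equation}
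\ell^k=F_k(\ell^{k-1}+\beta_k).\label{eq:rec}
\end{equation}
The lines $\ell^k$ and the collision times are germs of holomorphic functions of $\ell^0$. Let $\KK_k$ be the field generated over $\C$ by the coordinates of $\ell^0$ and by the times of the collisions among the first $k$ events. It contains the entries of $\ell^k$ and of $J_k$.

\begin{proposition}
\label{prop:deg}
If event $k$ is a collision, then $[\KK_k:\KK_{k-1}]=2$.
\end{proposition}

The proof is given in Section~\ref{sec:conj}. The proposition provides an automorphism $\sigma_k$ of $\KK_k$ that fixes $\KK_{k-1}$ and exchanges the two roots. By implicit differentiation, $J_k$ and $J_k'$ are given by the same rational expression in the incoming line and the root. Hence $\sigma_kJ_k=J_k'$.

\medskip
\noindent\emph{Proof of Theorem~\ref{th:rank}.}

\emph{Step 1: only the $J_k$ matter.} Write $z_i$ for the component of $z$ in $E_i$. Define
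\begin{align*}
\cR_0&=E_1,&\cR_k&=J_k\cR_{k-1}+E_1,\\
\cN_0&=\{z:z_1=0\},&\cN_k&=J_k\cN_{k-1}\cap\cN_0.
\end{align*}
The $J_k$ are invertible, because \eqref{eq:jump} is undone by the same formula with $1/e$ in place of $e$. For $\mu=0$, system \eqref{eq:lin} is therefore controllable exactly when $\cR_M$ is the whole space, and observable exactly when $\cN_M=0$.

The same is true for any $\mu$. The line $f_k\in E_1$ vanishes at $\tau_k$, so $d\tau_k(f_k)=0$. Hence $I+f_k\,d\tau_k$ is invertible and preserves $\cR_{k-1}$. Modulo $E_1$, the jump in \eqref{eq:lin} equals $J_k(I+f_k\,d\tau_k)$, so the reachable spaces are again the $\cR_k$.

For observability, if event $k$ does not involve ball~1, then $J_kf_k=f_k$ and the extra term in \eqref{eq:lin} vanishes. If it does, continuity of position gives
\[
z_1^+(\tau_k)-z_1^-(\tau_k)=-(\dot q_1^+-\dot q_1^-)\,d\tau_k(z^-),
\]
with or without the extra term. Since $\dot q_1^+\ne\dot q_1^-$, a solution with $z_1\equiv0$ has $d\tau_k(z^-)=0$, and the extra term vanishes again.

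\emph{Step 2: ranks over the fields.} Regard $\cR_k$ and $\cN_k$ as subspaces defined over $\KK_k$, extending scalars when needed. The map $\ell^0\mapsto\ell^{k-1}$ is locally biholomorphic, so the coordinates of $\ell^{k-1}$ are algebraically independent. The determinant in Lemma~\ref{lem:pair}, multiplied by its conjugate, is a nonzero rational function of the incoming line. That determinant is therefore nonzero in $\KK_k$.

Suppose that $\dim\cR_k$ does not increase during some round. Then $\cR_k=J_k\cR_{k-1}$ at each of its events. Let $E_i\subset\cR_k$ at such an event. If the event is not a collision of ball $i$, then $J_kE_i=E_i$, so $E_i\subset\cR_{k-1}$.

If it is a collision of $i$ with $j$, then $J_k^{-1}E_i\subset\cR_{k-1}$. The space $\cR_{k-1}$ is defined over $\KK_{k-1}$, so applying $\sigma_k$ gives $(J_k')^{-1}E_i\subset\cR_{k-1}$ as well. These are two $2d$-dimensional subspaces of $E_i\oplus E_j$. A vector in both leaves both outgoing lines of ball $j$ unchanged, and so is zero by Lemma~\ref{lem:pair}. Hence
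\[
E_i\oplus E_j\subset\cR_{k-1}.
\]

Start from $E_1\subset\cR_k$ at the end of the round and follow its chains backwards. We find that the reachable space at the beginning of the round contains every $E_i$. Thus each round increases the dimension until it is full. Since $\dim\cR_0=2d$, the space $\cR_M$ is full.

Suppose now that $\dim\cN_k$ does not decrease during some round, so that $\cN_k=J_k\cN_{k-1}$ at each of its events. Let $z_i$ vanish on $\cN_k$. If event $k$ is not a collision of $i$, then $z_i$ vanishes on $\cN_{k-1}$. If it is a collision of $i$ with $j$, take a basis of $\cN_{k-1}$ over $\KK_{k-1}$. Each basis vector $z$ satisfies $(J_kz)_i=0$, and applying $\sigma_k$ gives $(J_k'z)_i=0$. Lemma~\ref{lem:pair} yields $z_i=z_j=0$. Following the chains backwards, the space is zero at the beginning of the round. Since $\dim\cN_0=2d(N-1)$, we conclude that $\cN_M=0$.

\emph{Step 3: real trajectories.} By Step 2, a maximal minor of the controllability matrix and a maximal minor of the observability matrix are nonzero analytic germs. Their product therefore vanishes only on a null set of real $\ell^0$ near the nominal one. For $\mu=0$, recursion \eqref{eq:rec} describes the neighbouring unforced trajectories. Countably many such neighbourhoods cover the initial states in question, which proves (a).

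In (b), openness follows from continuity of the $J_k$. For density, choose $\ell^0$ close to the nominal line with both minors nonzero, and let $\tilde\tau_k$ be the event times given by \eqref{eq:rec}. Add to $\mu$ a small continuous correction, supported inside the intervals between events, so that the integral of $B\mu$ over $[\tilde\tau_{k-1},\tilde\tau_k]$ is again $\beta_k$. By Assumption~\ref{as:reg}, the resulting trajectory is regular with the same contacts. Its lines at the events are those of \eqref{eq:rec}, so Step 1 applies.\hfill$\blacksquare$

\medskip
\noindent{\bf Remark.} A number of collisions linear in $N$ is necessary. The change of lines at a collision depends only on its time and its impulse, so $J_k^{-1}-I$ has rank at most $d+1$. A collision of ball~1 thus raises $\dim\cR_k$ by at most $d+1$, and other events do not raise it. Controllability requires at least $2d(N-1)/(d+1)$ collisions of ball~1.\hfill$\Box$

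\medskip
\noindent{\bf Remark.} Uniform gravity disappears in a freely falling frame, provided all walls are vertical. Part (b) therefore covers juggling with one actuated ball, including references in which most of the balls never touch it.\hfill$\Box$

\section{Conjugacy of the two crossings}
\label{sec:conj}

This section proves Proposition~\ref{prop:deg}. We must show that the discriminant of a collision is not a square in the field of the earlier ones. To do so, we start from a grazing collision, where the discriminant has a simple zero, and construct a complex past in which no other collision grazes.

Give $\R^{dN}$ the kinetic-energy inner product and extend it bilinearly to $\C^{dN}$. In this section $|w|^2$ means $w\cdot w$, and lines are complex unless stated otherwise. A \emph{cylinder} $c=(L,b,R)$ consists of a real $d$-dimensional subspace $L$, a real line $b$ with values in $L$, and a radius $R>0$. Let $\Pi$ be the orthogonal projection onto $L$. A collision with $c$, with a coefficient $e>0$, changes $r=\Pi\ell-b$ according to \eqref{eq:contact}--\eqref{eq:jump} and preserves the component of $\ell$ in $L^\perp$. Two cylinders are \emph{orthogonal} if their subspaces are.

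A collision of balls $i,j$ has this form, with
\[
L=\{q:\ m_iq_i+m_jq_j=0,\ q_l=0\text{ for }l\ne i,j\}
\]
and a radius that depends only on the pair. Bounces and the shifts $\beta_k$ are maps $\ell\mapsto U\ell+\beta$, where $\beta$ is a real line and $U$ is orthogonal and acts on each ball separately. Conjugation by such a map turns a cylinder into another cylinder for the same pair. We absorb these maps into the coordinates, which does not alter the fields. Then \eqref{eq:rec} becomes a sequence of collisions with cylinders $c_1,\dots,c_m$, with two properties.
\begin{itemize}
\item[(W1)] Cylinders with the same subspace have the same radius.
\item[(W2)] Between two occurrences of a cylinder there is a cylinder not orthogonal to it.
\end{itemize}
Property (W1) holds because $L$ determines the pair. If (W2) failed, the relative line leaving the first occurrence would arrive unchanged at the second. But the first collision time is the larger root of the contact equation of that outgoing line, so there is no later contact.

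A \emph{word} is any sequence of cylinders, with coefficients in $(0,\infty)$, that satisfies (W1) and (W2).

For a cylinder, define the \emph{grazing set} $S=\{D(r)=0\}$ and the set $Z=\{|w|^2=0\}$. Outside $S$ the contact equation has two simple roots, or one simple root on $Z$. Each simple root defines a holomorphic \emph{branch} of the collision map. A branch is locally biholomorphic, its inverse being a branch with coefficient $1/e$.

A line in $S\setminus Z$ has a double root $t_*$ and a normal $n=r(t_*)/R$. The set $S\setminus Z$ is parametrized by $t_*$, the component in $L^\perp$, and $(n,w)$ with $|n|^2=1$, $n\cdot w=0$, $|w|^2\ne0$. It is irreducible because $d\ge2$. The set $S\cap Z=\{|w|^2=a\cdot w=0\}$ has codimension two. Hence $S$ is an irreducible hypersurface.

Outside $Z$ we have $D=-|w|^2(|r(t_*)|^2-R^2)$, where $t_*$ is the critical point of $|r(t)|^2$. Consequently $dD\ne0$ on $S\setminus Z$, and the tangent space of $S$ there is
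\begin{equation}
\{\delta\ell:\ n\cdot\delta\ell(t_*)=0\}.\label{eq:tan}
\end{equation}

Distinct cylinders of a word have distinct grazing sets. Indeed, \eqref{eq:tan} determines $t_*$ and $\pm n$. If $S=S'$, then $L=L'$, so $R=R'$. Moreover $b'(t_*)-b(t_*)\in\{0,2Rn\}$ for an open set of $(t_*,n)$, which forces $b=b'$.

A \emph{sheet} is a connected complex submanifold of codimension one in the space of lines. To \emph{shrink} it is to pass to a nonempty connected open subset. A sheet not contained in an algebraic hypersurface can be shrunk to be disjoint from it. A sheet contained in $S$ can be shrunk to an open subset of $S\setminus Z$.

\begin{lemma}
\label{lem:avoid}
Let $c=(L,b,R)$ be a cylinder with coefficient $e>0$. Let $\mathcal C$ be a finite set of cylinders, each different from $c$, not orthogonal to $c$, and of radius $R$ if its subspace is $L$. Let $Y$ be a sheet disjoint from the grazing set of $c$. After shrinking $Y$, some branch of $c$ maps it to a sheet disjoint from the grazing sets of all cylinders in $\mathcal C$.
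\end{lemma}
\begin{proof}
Translate so that $b=0$, and write $\ell=r+y$, where $y$ has values in $L^\perp$. A member of $\mathcal C$ with subspace $L$ now has a nonzero centre line. In this proof the indices $1,2$ refer to members of $\mathcal C$, and $t_i,n_i$ denote the double root and the normal on $S_i$. It suffices to find a branch whose image is contained in none of the grazing sets.

Suppose first that $Y\subset Z$, so that $Y$ is open in $Z$, and let $F$ be the only branch. Translations of $y$ and rotations of $L$ preserve $Z$ and commute with $F$. Their generators are therefore tangent to $F(Y)$. If $F(Y)\subset S_1$, then \eqref{eq:tan} applied to the translations gives $n_1\in L$ for an open set of normals, so $L_1=L$. Applied to the rotations, it gives $n_1\cdot\Omega\, b_1(t_1)=0$ for all skew $\Omega$ and an open set of $(t_1,n_1)$. Thus $b_1=0$, a contradiction.

We may now assume $Y\cap Z=\emptyset$. There are two branches, $F(r+y)=r^++y$ and $F'(r+y)=r'+y$, with relative velocities $w^+$ and $w'$. Suppose that $F(Y)$ is open in $S_1\setminus Z_1$ and $F'(Y)$ is open in $S_2\setminus Z_2$. Pulling back \eqref{eq:tan} gives two equations for the tangent space of $Y$, which must be proportional. On variations of $y$ this reads
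\begin{equation}
n_1\cdot\delta y(t_1)=\gamma\,n_2\cdot\delta y(t_2),\qquad\gamma\ne0.\label{eq:prop}
\end{equation}

\emph{Case 1: $L_1\ne L$ or $L_2\ne L$.} By symmetry assume $L_1\ne L$, and shrink so that $n_1\notin L$. Then \eqref{eq:prop} gives $t_1=t_2$ and $n_2\notin L$, so $L_2\ne L$. For $(t,\eta)\in\C\times L^\perp$ put
\begin{align*}
Q_1(t,\eta)&=|\Pi_1(r^+(t)+\eta)-b_1(t)|^2-R_1^2,\\
Q_2(t,\eta)&=|\Pi_2(r'(t)+\eta)-b_2(t)|^2-R_2^2.
\end{align*}
At a point of $Y$ both polynomials vanish at $(t_1,y(t_1))$, and $\partial_\eta Q_1\ne0$ there.

Take any nearby $(r,t,\eta)$ with $Q_1=0$. Solving $\partial_tQ_1+\partial_\eta Q_1\cdot\dot y=0$ gives a nearby line $y$ through $(t,\eta)$ with $r^++y\in S_1$ and $t_1=t$. Then $r+y\in Y$, so $Q_2(t,\eta)=0$. Thus, for an open set of $r$, the polynomial $Q_2$ vanishes on an open piece of the quadric $Q_1=0$.

For generic $r^+$, the polynomial $Q_1$ is irreducible of degree two. To see this, note that $\Pi_1L^\perp\ne0$ and $\Pi_1L+\Pi_1L^\perp=L_1$. We can therefore choose a real $r^+$ for which the affine map $(t,\eta)\mapsto\Pi_1(r^+(t)+\eta)-b_1(t)$ has as its image a linear subspace of dimension at least two. The homogenization of $Q_1$ then has rank at least three. This condition is Zariski open in $r^+$ and implies irreducibility.

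It follows that $Q_2=\lambda Q_1$ for an open set of $r$. The terms of degree two give
\begin{equation}
|\Pi_2(tw'+\eta)-t\dot b_2|^2=\lambda|\Pi_1(tw^++\eta)-t\dot b_1|^2.\label{eq:quad}
\end{equation}
Setting $t=0$ shows that $\lambda$ is nonzero and independent of $r$. The velocities $w^+,w'$ are rational functions on the irreducible variety of contact data $(\tau,n,w)$, $|n|^2=1$. Hence \eqref{eq:quad} holds wherever they are defined. By \eqref{eq:twovel} and continuity, it holds for all real $w^+,w'\in L$ of equal length.

Take $w^+=p/t$ and $w'=p'/t$ with real unit vectors $p,p'\in L$, and let $t\to0$. We obtain
\[
|\Pi_2(p'+\eta)|^2=\lambda|\Pi_1(p+\eta)|^2.
\]
So the right side does not depend on $p$. Comparing $p$ with $-p$ gives $\eta\cdot\Pi_1p=0$, that is, $\Pi_1L\subset L$. Taking $\eta=0$ shows that $|\Pi_1p|$ is constant on the unit sphere of $L$. The orthogonal projection $\Pi_1|_L$ is therefore zero or the identity. Then $L_1\perp L$ or $L_1=L$, and both are excluded.

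\emph{Case 2: $L_1=L_2=L$.} We work in $L$, with three spheres of radius $R$ centred at $0$, $b_1(t)$ and $b_2(t)$. Given an outgoing line $r^+$ and a root of its contact equation, undo the collision at that root and redo it at the other root of the incoming line. The two choices of root give lines $G_\pm(r^+)$. They are defined when $|w^+|^2$ and
\[
|w|^2=|w^+|^2+(e^{-2}-1)D(r^+)/R^2
\]
are nonzero, and they equal $r^+$ when $D(r^+)=0$. The product
\[
D(G_+(r^+)-b_2)\,D(G_-(r^+)-b_2)
\]
is a rational function of $r^+$, regular on this domain. Since $S_1\not\subset Z$, we may shrink $F(Y)$ into the domain. The product vanishes on $F(Y)$, and $S_1$ is irreducible. Hence, throughout the domain,
\begin{equation}
r^+\in S_1\ \Longrightarrow\ G_+(r^+)\in S_2\ \text{ or }\ G_-(r^+)\in S_2.\label{eq:imp}
\end{equation}

Choose a real $t_0$ with $b_1(t_0)\ne0$ and $b_2(t_0)\ne0$. The substitution $t\mapsto t_0+\eps t$ commutes with the pair $G_\pm$ and preserves grazing. So \eqref{eq:imp} holds for the centres $b_i(t_0+\eps t)$. Letting $\eps\to0$ in the vanishing product, we may assume that $b_1$ and $b_2$ are nonzero constants.

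Let $g=b_1/|b_1|$ and let $h\perp g$ be a real unit vector in $L$. The lines $\pm Rh+tg$ graze the spheres at $0$ and $b_1$, so they are fixed by $G_\pm$. By \eqref{eq:imp} they graze the sphere at $b_2$. If $b_2^\perp$ is the part of $b_2$ orthogonal to $g$, this says $|Rh-b_2^\perp|=|Rh+b_2^\perp|=R$. Hence $b_2^\perp=0$, and $b_2=\lambda b_1$ with $\lambda\ne0$.

In the plane of $g$ and $h$, put $\nu_\vartheta=\cos\vartheta\;h-\sin\vartheta\;g$. For small $\vartheta>0$, let $r^+$ run with unit speed along the line
\[
\nu_\vartheta\cdot q=R-|b_1|\sin\vartheta .
\]
This line belongs to $S_1$. It crosses the sphere at $0$ with normal velocity of exact order $\sqrt\vartheta$, so both incoming lines have $\cos\phi$ of exact order $\sqrt\vartheta$. By \eqref{eq:two} and \eqref{eq:twovel}, each of $G_\pm(r^+)$ lies in the same plane, at the same distance from the origin, and is turned by an angle of exact order $\sqrt\vartheta$. It is thus a line
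\[
\nu_{\vartheta'}\cdot q=R-|b_1|\sin\vartheta
\]
with $|\vartheta'|$ of exact order $\sqrt\vartheta$. For small $\vartheta$, such a line grazes the sphere at $\lambda b_1$ only if $\lambda\sin\vartheta'=\sin\vartheta$. This is impossible, which contradicts \eqref{eq:imp}.
\end{proof}

\noindent\emph{Proof of Proposition~\ref{prop:deg}.}
A \emph{realization} of a word $c_1,\dots,c_m$ is a composition of branches, one for each cylinder, defined near some complex line. It gives germs $\ell^k,\tau_k$ and fields $\KK_k=\C(\ell^0,\tau_1,\dots,\tau_k)$. We show by induction on $m$ that, for every realization of every word, each contact equation is irreducible over the preceding field. Let $D_k$ and $S_k$ be the discriminant and the grazing set of $c_k$. By the induction hypothesis, we only need to show that $D_m(\ell^{m-1})$ is not a square in $\KK_{m-1}$.

Inverting the branches gives
\[
\KK_{m-1}=\C(\ell^{m-1},\tau_{m-1},\dots,\tau_1).
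\]
This is the field of a realization of the reversed word $c_{m-1},\dots,c_1$ with reciprocal coefficients. By induction its contact equations are irreducible. Matching roots one at a time, we see that all realizations of the reversed word have fields isomorphic over $\C(\ell^{m-1})$.

It is therefore enough to find one such realization based at a point of $S_m\setminus Z_m$. At that point $D_m$ vanishes and $dD_m\ne0$, so $D_m$ is not the square of a meromorphic germ. For $m=1$ there is nothing to construct.

Say that $k<j$ is \emph{exposed at $j$} if $c_k$ is orthogonal to every $c_i$ with $k<i<j$. For $j=m,\dots,1$ we construct a sheet $Y_j$ with two properties. It is the image of a piece of $S_m\setminus Z_m$ under branches of $c_{m-1},\dots,c_j$, and it is disjoint from $S_k$ for every $k$ exposed at $j$.

If $k$ is exposed at $m$, then $c_k\ne c_m$ by (W2), so $S_k\ne S_m$. As $S_m$ is irreducible, a suitable piece of $S_m\setminus Z_m$ serves as $Y_m$.

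Suppose $Y_j$ is given. The index $j-1$ is exposed at $j$, so $Y_j$ is disjoint from $S_{j-1}$. Let $k$ be exposed at $j-1$. If $c_k$ is orthogonal to $c_{j-1}$, then $k$ is exposed at $j$ and every branch of $c_{j-1}$ preserves $D_k$. The image of $Y_j$ then avoids $S_k$ automatically. The remaining $c_k$ differ from $c_{j-1}$ by (W2). Lemma~\ref{lem:avoid}, applied to them, provides $Y_{j-1}$. At $j=1$ we have the required realization.\hfill$\blacksquare$

\section{Trajectory tracking through a single ball}
\label{sec:track}

In this section all $e_{ij}=1$, and the container is a bounded convex polyhedron or a flat torus. We use the standard facts that the unforced flow is defined almost everywhere, preserves Lebesgue measure, and is almost surely regular on every interval $[0,n]$ with $n$ a positive integer \cite[Ch.~6]{CFS}. The \emph{collision graph} of a trajectory joins two balls if they ever collide.

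Let $\alpha$ be an unforced reference, and let $\bar\alpha^j$ be its segment after event $j$, extended to all times by free flight. Let $j(t)$ count the events that the plant has undergone. The feedback of \cite{SWN} is
\begin{equation}
u=K(t)\big(\bar\alpha^{j(t)}(t)-x(t)\big).\label{eq:fb}
\end{equation}
We say that a controller \emph{tracks $\alpha$ at rate $\lambda>0$} if there is a constant $C$ with the following property. Whenever $\eps_0=|x(0)-\alpha(0)|$ is small enough, the plant undergoes the same sequence of contacts as $\alpha$, at times $\tilde\tau_k$, and
\begin{align*}
|x(t)-\bar\alpha^{j(t)}(t)|+|u(t)|&\le Ce^{-\lambda t}\eps_0\qquad(t\ge0),\\
|\tilde\tau_k-\tau_k|&\le Ce^{-\lambda\tau_k}\eps_0 .
\end{align*}

\begin{theorem}
\label{th:track}
Let the collisions be elastic and the container be a bounded convex polyhedron or a flat torus. For almost every initial state, the unforced trajectory $\alpha$ has the following properties.
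\begin{itemize}
\item[(a)] If its collision graph is connected, then for every $\lambda>0$ the feedback \eqref{eq:fb} tracks $\alpha$ at rate $\lambda$, for some bounded piecewise continuous gain $K$.
\item[(b)] If the graph is connected, a linear controller with bounded gains, which reads only $q_1$ at discrete instants and detects no events, tracks $\alpha$ at every rate.
\item[(c)] If the graph is not connected, no controller tracks $\alpha$.
\item[(d)] The graph is connected if the container is a flat torus or a convex polygon.
\end{itemize}
\end{theorem}

A typical reference need not have a dwell time or a lower bound on its impact velocities. We therefore act only while the reference nearly repeats one good segment, and let the error grow in between. Waiting for recurrence before applying linear control is familiar from the control of chaos \cite{OGY}. The growth is bounded by a logarithmic integrability estimate of the kind used for billiards in \cite{KS}.

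The \emph{deviation} on an interval is the larger of $\sup|x-\bar\alpha^{j}|$ and $\max|\tilde\tau_k-\tau_k|$ there. It is infinite if the contacts differ.

\begin{lemma}
\label{lem:window}
Let $\alpha$ be unforced and regular on $[0,T]$. Let its linearization be observable on $[0,T_1]$ and controllable on $[T_1,T]$, where $T_1$ is not an event time. Then $\alpha(0)$ has a neighbourhood $V$ with the following property. For each $\delta\in(0,1)$ there are $C_\delta\ge1$ and $\eps_\delta>0$ such that every unforced reference starting in $V$ admits controllers of types (a) and (b) on $[0,T]$, with gains at most $C_\delta$. Under either controller, an initial error $\eps\le\eps_\delta$ gives deviation and input at most $C_\delta\eps$, and final error at most $\delta\eps$. The controller of type (b) does not depend on $\delta$.
\end{lemma}
\begin{proof}
Choose $V$ compact and so small that the sequence of contacts, regularity and both rank conditions persist. All estimates below are then uniform on $V$.

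The error $\zeta$ between the line of the plant and the line of $\bar\alpha^{j(t)}$ satisfies $\dot\zeta=Bu$ between events. At event $k$ of the plant, $\zeta^+=J_k\zeta^-+O(|\zeta^-|^2)$. Suppose that $u$ is given by \eqref{eq:fb} with bounded gain, or that $u=O(\eps)$. By regularity and induction on $k$, event $k$ of the plant is the nominal contact, it occurs at time $\tau_k+O(\eps)$, and $\zeta=O(\eps)$. Moving a jump by $O(\eps)$ in time changes the later solution by $O(\eps^2)$. So $\zeta$ agrees with the corresponding solution $z$ of \eqref{eq:lin} up to $O(\eps^2)$, except between a nominal event time and the corresponding actual one.

For type (a), minimize $\int_0^T(|z|^2+|v|^2)\,dt+p|z(T)|^2$. The minimizer is $v=-B^\top Pz$, where $P$ solves the Riccati equation with jumps of \cite{SWN}:
\[
-\dot P=I-PBB^\top P,\quad P^-=J_k^\top P^+J_k,\quad P(T)=pI.
\]
Comparison with $v=0$ bounds $P$ uniformly on $V$. By controllability, $z$ can be steered to zero at cost at most $C_0|z(0)|^2$, with $C_0$ independent of $p$. Hence $|z(T)|^2\le C_0|z(0)|^2/p$ in closed loop. Take $p$ large and then $\eps_\delta$ small. In state coordinates this feedback has the form \eqref{eq:fb}.

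For type (b), set $u=0$ on $[0,T_1]$ and sample $q_1$ twice inside each interval into which the events divide $[0,T_1]$. For small $V$ the same instants serve all references. The sampled errors are an injective linear function of $\zeta(0)$, up to $O(\eps^2)$. Least squares therefore gives $\zeta(T_1)$ up to $O(\eps^2)$. On $[T_1,T]$, apply the input of least $L^2$ norm that steers this estimate to zero in \eqref{eq:lin}. The final error is $O(\eps^2)$.
\end{proof}

\begin{lemma}
\label{lem:free}
Let $X$ be the set of states whose energy is at most a given bound. There is an integrable function $A\ge0$ on $X$ with the following property. For almost every $x\in X$ and every state $x'$ with $|x'-x|\le e^{-A(x)}$, the unforced trajectory of $x'$ deviates from that of $x$ on $[0,1]$ by at most $e^{A(x)}|x'-x|$.
\end{lemma}
\begin{proof}
A \emph{departure} is a pair $p=(t,x)$ in which either $t=0$, or $0<t<1$ and $x$ is a post-event state. Its \emph{type} is the contact involved, if any. Its successor $\psi(p)$ is the next departure or, if there is none, the pair reached at time~1. On a torus, only finitely many lattice translates are involved.

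Let $\Lambda(p)$ be the infimum of the numbers $\Lambda\ge1$ with this property: every departure $p'$ of the same type within distance $1/\Lambda$ of $p$ has a regular successor of the same type as $\psi(p)$, and
\[
|\psi(p')-\psi(p)|\le\Lambda|p'-p|.
\]
The number $2\Lambda(p)$ has the property. The function $\Lambda$ is finite at every departure of a regular trajectory. It is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}.

The departures with state in $X$ lie in finitely many bounded pieces of smooth algebraic hypersurfaces, for which coordinate projections serve as charts. In a chart, the graph of $\Lambda$, where finite, lies in the zero set of a nonzero polynomial $\sum_{i\le k}a_i(p)\Lambda^i$ with $a_k\not\equiv0$. Hence $\Lambda\le C/|a_k|$ almost everywhere on the set where it is finite. The logarithm of the modulus of a nonzero polynomial is locally integrable, so $\log\Lambda$ is integrable on that set.

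Put $A(x)=C_1+\sum\log(2\Lambda(p))$, summing over the departures of the trajectory of $x$. Because the flow preserves volume, the integral of this sum over $X$ is at most the integral of $\log(2\Lambda)$ over the departures where it is finite. The measure here is volume at $t=0$ and flux at the events, and the flux has bounded density on $X$. Thus $A$ is integrable.

Iterating the defining inequality of $\Lambda$ bounds the distance between corresponding departures. The line of a departure is a Lipschitz function of it, so a large constant $C_1$ gives the claim.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:track}.}

\emph{Parts (a) and (b).} Fix an energy bound and apply Birkhoff's theorem to the time-one map. For almost every reference there is a constant $a>0$ with
\[
\sum_{n<k}A(\alpha(n))\le ak\qquad(k\ge1).
\]
Moreover, the sequence $\alpha(n)$ visits every neighbourhood of $\alpha(0)$ with positive lower frequency, as one sees using a countable base of open sets. We may also assume that every $\alpha(n)$ avoids the null set of Lemma~\ref{lem:free} and, for all integer horizons, those of Theorem~\ref{th:rank}(a).

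If the collision graph is connected, it is already connected on some finite initial segment. By recurrence, the contacts of that segment repeat infinitely often. A block containing $N-1$ disjoint repetitions is a round, so there are infinitely many disjoint rounds. Theorem~\ref{th:rank} gives integers $T_1<T$ as required in Lemma~\ref{lem:window}, and hence a neighbourhood $V$.

Let $t_0=0$, and let $t_{k+1}$ be the first integer $t\ge t_k+T$ with $\alpha(t)\in V$. At most $kT$ visits to $V$ precede $t_k$, so $t_k\le bk$ for some constant $b$. Neither $a$ nor $b$ depends on $\delta$. Choose $\delta=e^{-(a+\lambda)b}$. Apply the controller of Lemma~\ref{lem:window} on each interval $[t_k,t_k+T]$, and set $u=0$ elsewhere.

Let $\eps_k$ be the error at $t_k$, and let $A_k$ be the sum of $A(\alpha(n))$ over $t_k+T\le n<t_{k+1}$. As long as
\begin{equation}
e^{A_k}\eps_k\le\min(1,\eps_\delta),\label{eq:small}
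\end{equation}
the two lemmas give $\eps_{k+1}\le\delta e^{A_k}\eps_k$. They also bound the deviation and the input on $[t_k,t_{k+1}]$ by $C_\delta e^{A_k}\eps_k$. By induction,
\[
e^{A_k}\eps_k\le\delta^ke^{ab(k+1)}\eps_0=e^{ab}e^{-\lambda bk}\eps_0 .
\]
For small $\eps_0$, this keeps \eqref{eq:small} valid for all $k$. Since $t_{k+1}\le b(k+1)$, the reference is tracked at rate $\lambda$. The controller of type (b) is the same for all $\lambda$.

\emph{Part (c).} If the plant has the same contacts as $\alpha$, a component of the graph that does not contain ball~1 keeps its kinetic energy. An initial error in that energy cannot decay.

\emph{Part (d).} For equal radii on a torus, a statement of this kind is in \cite{SS}. We give a direct proof for both containers. Distinct components of the graph move independently, and there are finitely many partitions of the balls. So let $\cA$ and $\cB$ be disjoint groups of balls, each moving as if it were alone. It suffices to show that, for almost every pair of initial states for which each group has a connected graph, the two motions overlap at some time.

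On a torus, take $i\in\cA$ and $j\in\cB$, and add a common velocity $w$ to the balls of $\cA$. At integer times $q_i-q_j$ becomes $\gamma_n+nw$, with $\gamma_n$ independent of $w$. For each nontrivial character $\chi$ of the torus, the functions $w\mapsto\chi(\gamma_n+nw)$ are orthonormal on a fundamental domain of normalized volume. Their averages over $n\le k^2$ have squared norm $k^{-2}$, and so tend to zero almost everywhere. By Weyl's criterion, the sequence $\gamma_n+nw$ is dense for almost every $w$, and the two balls overlap. Fubini's theorem finishes this case.

On a polygon, we first show that the inward normals of the sides touched by a group almost surely lie in no closed half-plane. For each set of sides whose normals do lie in one, fix a unit vector $\nu$ that has nonnegative product with all of them. If the group touches only these sides, its momentum along $\nu$ is nondecreasing. By recurrence it is constant, and it is zero because the table is bounded. This is a null condition.

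For each group, choose one contact point on each side that it touches. The two sets of points cannot lie on disjoint arcs of the boundary, because the normal would turn by at most $\pi$ along one of the arcs. So they share a point or they interlace.

Let $W_\cA$ and $W_\cB$ be the regions swept by the open discs of the two groups. The contact points of a group are joined by curves made of paths of centres and of radii at contacts. Every point of such a curve has density one in the swept region, relative to the table. By the Jordan curve theorem, a curve of $\cA$ meets a curve of $\cB$. Hence the open sets $W_\cA$ and $W_\cB$ intersect, and they share a rational point.

Let $f(t)$ and $g(t)$ be the indicators that $\cA$ and $\cB$, respectively, cover this point at time $t$. By Birkhoff's theorem, applied to all rational points, we may assume that both have positive time averages. Multiplying the velocities of $\cB$ by $s>0$ replaces $g(t)$ by $g(st)$.

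Suppose that no overlap occurred for $s$ in a bounded set $\Sigma$ of positive measure. Then $\int_\Sigma g(st)\,ds=0$ whenever $f(t)=1$, and so for arbitrarily large $t$. But as $t\to\infty$ this integral tends to $|\Sigma|$ times the average of $g$. This is clear for intervals and follows for $\Sigma$ by approximation. The contradiction shows that an overlap occurs for almost every $s$, and Fubini's theorem completes the proof.\hfill$\blacksquare$

\medskip
\noindent{\bf Remark.} On a polygon, one scalar force and one scalar sensor often suffice. Confine $u$ to a fixed direction $p$ and measure only $p\cdot q_1$. Suppose that ball~1 bounces at some time on a side that is neither parallel nor perpendicular to $p$. Then $p$ and its mirror image span the plane. Right after such a bounce, the reachable space therefore contains $E_1$, and $z_1$ vanishes on the unobservable space. Step~2 of the proof of Theorem~\ref{th:rank} applies to every round that ends with such a bounce, and recurrence supplies infinitely many of them. Parts (a) and (b) of Theorem~\ref{th:track} thus hold for almost every such reference.\hfill$\Box$

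\section{Conclusions}
\label{sec:concl}

For frictionless colliding balls, the jump gains alone make the linearization of \cite{SWN} controllable and observable from a single ball, along generic regular references with enough rounds of collisions. For elastic balls on a flat torus or a convex polygonal table, almost every unforced motion can consequently be tracked locally through that ball. The mechanism is the second crossing of the guard by the extended ante-event trajectory, which is algebraically indistinguishable from the first.

The tracking result is local, and its constants depend on the reference. We obtain no lower bound on the Gramians, and the exceptional null set may contain particular references, such as periodic or symmetric ones. Friction, spin and inelastic walls are not covered. The conjugation argument makes sense whenever the flows, guards and jump maps are algebraic, and it would be useful to know for which other systems Lemma~\ref{lem:pair} and Proposition~\ref{prop:deg} have counterparts.

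\end{document}
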